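# A sharp threshold for global convergence of shifted variable metric methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shifted Broyden family of Vlček and Lukšan is studied with a Wolfe line search, for uniformly convex functions with bounded second derivatives. For constant relative shift $\mu\in(0,1)$, scaling $\gamma\in(0,1]$ and Broyden parameter $\eta\ge0$, and in dimension at least three, the unsafeguarded method converges on every such function if and only if $\mu(1+\sqrt{\gamma\eta})\le1$. When this inequality holds, the convergence is R-linear with an explicit rate, which for the usual initial matrix does not depend on the dimension. When it fails, the iterates can converge to a nonstationary point even with exact line searches. The convergence result extends to suitably bounded variable parameters and to three limited-memory methods. For full-memory updates with scaling bounded away from zero, we also prove R-linear convergence under the adaptive shift rule of Vlček and Lukšan, without assuming a lower bound on the shift.

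**Keywords**

Unconstrained minimization, shifted variable metric methods, limited-memory methods, global convergence, linear convergence, counterexample

## 1 Introduction

A variable metric (VM) method minimizes $f:\mathcal R^N\to\mathcal R$ by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=-t_kH_kg_k,\qquad k\ge1, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.2}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We consider only runs with $g_k\ne0$ for all $k$. Global convergence means

$$\liminf_{k\to\infty}|g_k|=0. \tag{1.3}$$

We often drop the index $k$ and write $+$ for $k+1$. The shifted methods of Vlček and Lukšan [6] use

$$H=\zeta I+A,\qquad \zeta_+=\varrho\sigma,\qquad \sigma=\mu b/\hat a,\qquad \tilde s=s-\sigma y, \tag{1.4}$$

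where $\zeta>0$, $A\succeq0$, $0<\mu<1$, $y=g_+-g$ and

$$a=y^THy,\quad \bar a=y^TAy,\quad \hat a=y^Ty,\quad b=s^Ty,\quad \tilde b=\tilde s^Ty=(1-\mu)b,\quad c=s^TH^{-1}s .$$

The *shifted Broyden family* takes $A_+=A_+^B$, where

$$A_+^B=\gamma\Big(A-\frac{Ayy^TA}{\bar a}+\eta\bar a\,ww^T\Big)+\varrho\frac{\tilde s\tilde s^T}{\tilde b},\qquad w=\frac{\tilde s}{\tilde b}-\frac{Ay}{\bar a}. \tag{1.5}$$

For $\bar a=0$ the bracket is replaced by $A$. The values $\eta=1$ and $\eta=0$ give the shifted BFGS and DFP methods. The usual start is $\zeta_1=1$, $A_1=0$.

The main convergence theorem of [6], Theorem 3.5, concerns uniformly convex functions with bounded second derivatives. It assumes $\gamma_k\le1$, with $\varrho_k$ and $\mu_k$ in compact subsets of $(0,\infty)$ and $(0,1)$. It proves (1.3), with no rate, provided that every iteration obeys the safeguard

$$\eta\bar a^2|w|^2\le C\bar a|\tilde s|^2/\tilde b+|Ay|^2. \tag{1.6}$$

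The shifted BFGS method itself is therefore not covered.

The later papers [7], [8] use determinants to dispense with (1.6) for special shifts. As we recall their result, it gives (1.3) for $\eta_k\in[0,1]$ when $\mu_k$ is bounded away from $0$ and $1$ and satisfies $\mu_k^2\le\zeta_k\hat a_k/a_k$, with the single value $\mu_k=1/2$ possibly admitted as well. We do not use that result, and we claim no novelty for (1.3) in those cases. We know of no earlier necessary and sufficient condition for this family.

We show that, for constant parameters and $N\ge3$, the safeguard can be removed exactly when

$$\mu\le\frac1{1+\sqrt{\gamma\eta}}. \tag{1.7}$$

For the unscaled shifted BFGS method the threshold is $1/2$. A loss of convergence near this value was observed numerically in [6]. Section 3.2 of that report also gives a heuristic explanation in terms of a growing dominant direction of $A$, and our counterexample makes this mechanism rigorous.

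Section 2 proves an inequality for $\det(I+A/\tau)$, where $\tau$ is a large constant that does not change with the shift. Determinant arguments for VM methods go back to Powell [5], see also [2], [3]. Section 3 derives linear convergence, for bounded $\eta_k\ge0$ that need not lie in $[0,1]$. This includes the shifted DFP method, whereas the unshifted DFP method can fail on the same class of functions [4]. Section 4 proves that (1.7) is necessary, and Section 5 treats limited-memory methods.

## 2 Shifted variable metric updates

### 2.1 Basic properties

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, and $\underline GI\preceq\nabla^2f(x)\preceq\overline GI$ for all $x$, where $0<\underline G\le\overline G$.*

**Assumption 2.2.** *For all $k$ one has $0<\gamma_k\le1$, $0\le\eta_k\le\overline\eta$, $0<\underline\varrho\le\varrho_k\le\overline\varrho$ and $0<\mu_k<1$.*

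Both assumptions, together with (1.1), (1.2) and (1.4), are in force in Sections 2, 3 and 5. We call an update *dominated* if

$$0\preceq A_+\preceq A_+^B. \tag{2.1}$$

Update (1.5) itself is dominated, since $A-Ayy^TA/\bar a\succeq0$.

Let $x^\star$ be the minimizer of $f$ and $\vartheta$ the angle between $s$ and $y$. We write

$$F=f(x)-f(x^\star),\quad \kappa=\frac{\overline G}{\underline G},\quad \nu=\frac\mu{1-\mu},\quad \phi=\nu\sin\vartheta,\quad \xi=\sqrt{\frac{\zeta\hat a}{a}},\quad X=\frac{g^THg}{|g|^2}.$$

The quantities $\phi$ and $\xi$ appear in [6, Section 3.2]. Note that $0<\xi\le1$ and $X\ge\zeta$. Since $\underline G|x-x^\star|^2\le2F$, geometric decay of $F_k$ gives R-linear convergence of $x_k$ to $x^\star$, and hence (1.3).

**Lemma 2.1.** *In every iteration $b>0$ and*

$$\underline G\le\frac{\hat a}b\le\overline G,\qquad \frac{|s|^2}b\le\frac1{\underline G},\qquad \sin\vartheta\le\frac{\kappa-1}{\kappa+1},\qquad \frac{|\tilde s|^2}{\tilde b}\le\frac{1+\phi}{\underline G}, \tag{2.2}$$

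$$t\ge(1-\varepsilon_2)\frac cb,\qquad F_+\le(1-2\varepsilon_1\underline G\,tX)F,\qquad |g_+|^2\le\kappa|g|^2. \tag{2.3}$$

**Proof.** We have $y=\big(\int_0^1\nabla^2f(x+us)\,du\big)s$, and this matrix has its spectrum in $[\underline G,\overline G]$. This gives $b>0$ and the first two relations of (2.2). The third is the Kantorovich inequality $\cos^2\vartheta\ge4\kappa/(\kappa+1)^2$. The fourth follows from

$$\frac{|\tilde s|^2}{\tilde b}=\frac{|s|^2}b\big((1+\nu)\sin^2\vartheta+(1-\mu)\cos^2\vartheta\big).$$

Since $c=-tg^Ts$, the second condition in (1.2) gives $b\ge(1-\varepsilon_2)c/t$. The remaining claims follow from the first condition in (1.2) and from $2\underline GF\le|g|^2\le2\overline GF$. □

### 2.2 A determinant inequality

**Lemma 2.2.** *Let $M\succeq0$, $|e|=1$, $e^Tv=1$ and $\eta\ge0$. Put $\alpha=e^TMe$, $R=(I+M)^{-1}$ and*

$$M'=M-\frac{Mee^TM}\alpha+\eta\alpha\Big(v-\frac{Me}\alpha\Big)\Big(v-\frac{Me}\alpha\Big)^T,$$

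*with $M'=M$ if $\alpha=0$. Then*

$$\frac{\det(I+M')}{\det(I+M)}\le\eta\,v^TRv+\frac1{1+\alpha}.$$

**Proof.** The case $\alpha=0$ is trivial. Otherwise $M'=M+UPU^T$ with $U=(v,Me)$ and $P$ as below. Using $RM=I-R$, we find

$$P=\begin{pmatrix}\eta\alpha&-\eta\\-\eta&(\eta-1)/\alpha\end{pmatrix},\qquad W=U^TRU=\begin{pmatrix}v^TRv&1-v^TRe\\1-v^TRe&\alpha-1+e^TRe\end{pmatrix}.$$

Since $\det P=-\eta$, the ratio of determinants is $\det(I+PW)=1+\mathrm{Tr}(PW)-\eta\det W$. This expands to

$$\eta\big[v^TRv-(v^TRv)(e^TRe)+(v^TRe)^2\big]+(1-\eta)\frac{1-e^TRe}\alpha .$$

The Schwarz inequality gives $(v^TRe)^2\le(v^TRv)(e^TRe)$ and $e^TRe\ge1/(1+\alpha)$. Together with $e^TRe\le1$, this proves the claim. □

For $\tau\ge\zeta$ define the positive numbers $\Delta(A)$, $\psi$ and $\chi$ by

$$\Delta(A)^2=\det(I+A/\tau),\qquad \psi^2=\frac{\tau}{\tau+\bar a/\hat a},\qquad \chi^2=\frac{\hat a}{b^2}\,s^T(I+A/\tau)^{-1}s .$$

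Note that $\Delta(A)\ge1$. The number $\chi$ measures the quality of a step.

**Lemma 2.3.** *If $\tau\ge\zeta$, then*

$$\xi\le\psi\le\chi\le\sqrt\kappa,\qquad \zeta\psi^2\le\tau\xi^2,\qquad \chi^2\le\tau\hat ac/b^2, \tag{2.4}$$

$$F_+\le(1-C_1X\chi^2)F,\qquad C_1=\frac{2\varepsilon_1(1-\varepsilon_2)}{\kappa\tau}. \tag{2.5}$$

**Proof.** Both comparisons between $\xi$ and $\psi$ follow from $\xi^2=\zeta/(\zeta+\bar a/\hat a)$. The inequality $\psi\le\chi$ is the Schwarz inequality $b^2\le y^T(I+A/\tau)y\cdot s^T(I+A/\tau)^{-1}s$. The two upper bounds for $\chi$ follow from $(I+A/\tau)^{-1}\preceq I$ with (2.2), and from $(I+A/\tau)^{-1}\preceq\tau H^{-1}$. The latter bound gives $c/b\ge\chi^2/(\tau\overline G)$, so (2.3) implies (2.5). □

**Theorem 2.1.** *If $\tau\ge\zeta$, then every dominated update satisfies*

$$\frac{\Delta(A_+)}{\Delta(A)}\le\Big(1+\frac{\varrho(1+\phi)}{\tau\underline G}\Big)^{1/2}\Big(\sqrt{\gamma\eta}\,\phi+\sqrt\eta\,(1+2\phi)\chi+\psi\Big). \tag{2.6}$$

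**Proof.** We apply Lemma 2.2 with $M=\gamma A/\tau$, $e=y/|y|$ and $v=|y|\tilde s/\tilde b$. Then $A_+^B/\tau=M'+\varrho\tilde s\tilde s^T/(\tau\tilde b)$ with $M'\succeq0$. By (2.1) and (2.2),

$$\Delta(A_+)^2\le\Big(1+\frac{\varrho(1+\phi)}{\tau\underline G}\Big)\det(I+M'). \tag{2.7}$$

Let $\lambda_i$ be the eigenvalues of $A/\tau$, and put

$$\delta=\frac{\det(I+M)}{\Delta(A)^2}=\prod_i\frac{1+\gamma\lambda_i}{1+\lambda_i}.$$

Each factor is at most one and is nonincreasing in $\lambda_i$. Moreover, $\max_i\lambda_i\ge\bar a/(\tau\hat a)=\alpha/\gamma$. Hence

$$\delta R\preceq(I+A/\tau)^{-1},\qquad \delta\le(1+\alpha)\psi^2\le\gamma+\psi^2. \tag{2.8}$$

Put $\hat s=|y|s/b$. Then $e=\cos^2\vartheta\,\hat s+e^\perp$, where $e^\perp\perp s$ and $|e^\perp|=\sin\vartheta$. Therefore

$$v=(1+\nu)\hat s-\nu e=(1+\nu\sin^2\vartheta)\hat s-\nu e^\perp .$$

The triangle inequality in the norm defined by $\delta R$, together with (2.8), $R\preceq I$ and $\psi\le\chi$, gives

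$$\sqrt{\delta\,v^TRv}\le(1+\phi)\chi+\phi\sqrt\delta\le\sqrt\gamma\,\phi+(1+2\phi)\chi .$$

By Lemma 2.2 and (2.8), $\det(I+M')/\Delta(A)^2\le\eta\delta\,v^TRv+\psi^2$. Taking square roots and using (2.7), we obtain (2.6). □

## 3 Global convergence

Whenever $\tau\ge\max(\zeta_1,\overline\varrho/\underline G)$, relations (1.4) and (2.2) give $\zeta_k\le\tau$ for all $k$. Then (2.5) yields

$$F_{n+1}\le F_1\exp\Big(-C_1\sum_{k=1}^n\zeta_k\chi_k^2\Big). \tag{3.1}$$

It remains to show that the sum grows linearly.

### 3.1 Shift parameter bounded away from zero

**Theorem 3.1.** *Let all updates be dominated. Suppose that $\mu_k\ge\underline\mu>0$, $\phi_k\le\overline\phi$ and*

$$\sqrt{\gamma_k\eta_k}\,\phi_k\le\omega+L\xi_k,\qquad k\ge1, \tag{3.2}$$

*for some $0\le\omega<1$ and $L\ge0$. Put*

$$\tau=\max\Big(\zeta_1,\frac{\overline\varrho(1+\overline\phi)}{(1-\omega)\underline G}\Big),\qquad \underline\zeta=\min\Big(\zeta_1,\frac{\underline\varrho\,\underline\mu}{\overline G}\Big),\qquad K=1+L+\sqrt{\overline\eta}\,(1+2\overline\phi).$$

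*Then $F_{n+1}\le F_1\exp(-q(n-n_0))$ for all $n\ge1$, where*

$$q=\frac{\varepsilon_1(1-\varepsilon_2)(1-\omega)^2\,\underline\zeta}{2K^2\kappa\tau},\qquad n_0=\frac{2\ln\det(I+A_1/\tau)}{1-\omega}.$$

**Proof.** By (2.4) and (3.2), the second factor in (2.6) is at most $\omega+K\chi$. The logarithm of the first factor is at most $(1-\omega)/2$. Using $\ln u\le u-1$, we get

$$\ln\frac{\Delta(A_+)}{\Delta(A)}\le K\chi-\frac{1-\omega}2\le\frac{K^2\chi^2}{1-\omega}-\frac{1-\omega}4 .$$

Summation and $\Delta(A_{n+1})\ge1$ give

$$\sum_{k=1}^n\chi_k^2\ge\frac{(1-\omega)^2}{4K^2}(n-n_0).$$

Since $\zeta_k\ge\underline\zeta$ by (1.4) and (2.2), the assertion follows from (3.1). □

**Corollary 3.1.** *Let all updates be dominated, let $0<\underline\mu\le\mu_k\le\overline\mu<1$, and suppose that for some $L'\ge0$*

$$\mu_k\le\max\Big(\frac1{1+\sqrt{\gamma_k\eta_k}},\;L'\xi_k\Big),\qquad k\ge1. \tag{3.3}$$

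*Then $x_k\to x^\star$ R-linearly.*

**Proof.** If $\mu$ is at most the first entry of the maximum, then $\sqrt{\gamma\eta}\,\nu\le1$. Otherwise $\nu\le L'\xi/(1-\overline\mu)$. By (2.2), Theorem 3.1 applies with $\omega=(\kappa-1)/(\kappa+1)$, $L=\sqrt{\overline\eta}\,L'/(1-\overline\mu)$ and $\overline\phi=\overline\mu/(1-\overline\mu)$. □

Condition (3.3) contains both (1.7) and the restriction $\mu^2\le\zeta\hat a/a$. It also offers a replacement for (1.6): for any shift sequence in $[\underline\mu,\overline\mu]$, the cap $\gamma_k\eta_k\le\nu_k^{-2}$ gives linear convergence. We make no assertion about the rate of runs that obey (1.6) but violate (3.2).

If $A_1=0$, then $n_0=0$, and changing $\zeta_1$ only rescales $t_1$. We may therefore take $\zeta_1=\overline\varrho/\underline G$ in the estimate. It follows that $F$ is reduced by a factor $\epsilon$ within

$$O\big(\kappa^2(1-\omega)^{-3}\ln(1/\epsilon)\big) \tag{3.4}$$

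iterations, with a constant independent of $N$ and $f$. For constant parameters, the dependence on $\kappa$ is $O(\kappa^2)$ if (1.7) is strict (take $\omega=\sqrt{\gamma\eta}\,\nu$), and $O(\kappa^5)$ in the case of equality. These exponents are not claimed to be optimal.

### 3.2 The adaptive shift parameter

The rule recommended in [6, (3.10)] is $\mu=\mu^\circ$, where

$$\mu^\circ=\frac{\xi}{1+\sin\vartheta}.$$

It has no built-in lower bound, so Theorem 3.1 does not apply directly. The next theorem needs no such bound. It allows a range of values of $\mu$, which also covers the degenerate case $\mu^\circ=1$.

**Theorem 3.2.** *Let update (1.5) be used with $\gamma_k\ge\underline\gamma>0$ and $\mu_k^\circ/2\le\mu_k\le\mu_k^\circ$ for all sufficiently large $k$. Then $x_k\to x^\star$ R-linearly.*

**Proof.** Since $\zeta_1$ and $A_1$ are arbitrary, we may renumber the iterations so that the hypothesis holds for all $k$. The letter $C$ denotes various positive constants independent of $k$ and $n$. Put $\tau=\max(\zeta_1,2\overline\varrho/\underline G)$ and $\pi_k=\sqrt{\eta_k}\,\chi_k+\psi_k$. By (2.4), $\pi_k\le C\chi_k$ and $\pi_k\le C$.

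(i) *A product estimate.* The hypothesis gives $\xi/4\le\mu\le\xi$. It also gives $\phi\le\xi$, because for $\sin\vartheta>0$ we have $\nu\le\xi/(1+\sin\vartheta-\xi)\le\xi/\sin\vartheta$. Thus $\phi\le\min(1,\chi)$, and (2.6) yields $\Delta(A_+)\le6\pi\,\Delta(A)$. Consequently

$$\prod_{k=1}^n\pi_k\ge6^{-n}/\Delta(A_1). \tag{3.5}$$

(ii) *A lower bound for the next shift.* We claim that

$$\zeta\pi^2\le C\xi^2\max(1,X_+/X). \tag{3.6}$$

Let $\Theta=\sqrt{ac}/b$. By (2.4),

$$\zeta\pi^2\le2\zeta\psi^2+2\eta\zeta\chi^2\le2\tau\xi^2(1+\eta\Theta^2).$$

This proves (3.6) if $\Theta<6$. If $\xi^2>3/4$, then (3.6) holds because $\zeta\pi^2$ is bounded.

Suppose now that $\Theta\ge6$ and $\xi^2\le3/4$, so that $\bar a/a=1-\xi^2\ge1/4$. With $\Gamma=g^THg\ge\zeta|g|^2$ we have

$$|g^Ts|=\sqrt{c\Gamma}=\Theta b\sqrt{\Gamma/a},\qquad \sigma|g^Ty|\le\xi b\frac{|g|}{|y|}\le b\sqrt{\Gamma/a},\qquad |g^TAy|\le\sqrt{\bar a\Gamma}.$$

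Since $\tilde b\le b$, these relations give

$$\sqrt{\bar a}\,|g^Tw|\ge\Big(\frac{\Theta-1}2-1\Big)\sqrt\Gamma\ge\frac\Theta4\sqrt\Gamma .$$

Now $y^Tw=0$ and $H_+\succeq\gamma\eta\bar a\,ww^T$, so $\Gamma_+\ge\gamma\eta\bar a(g^Tw)^2\ge\underline\gamma\,\eta\Theta^2\Gamma/16$. By (2.3), $\eta\Theta^2\le16\kappa X_+/(\underline\gamma X)$, and (3.6) follows.

(iii) *The shifts are bounded below on average.* Put

$$z_k=\ln(\tau/\zeta_k)\ge0,\qquad u_k=\ln(\tau/X_k)\le z_k,\qquad l_k=\ln(C_2/\pi_k^2).$$

We have $\zeta_+\ge\underline\varrho\,\xi/(4\overline G)$. Also $X\pi^2\le C$, by (2.5) and $F_+\ge0$. Hence, for a sufficiently large constant $C_2$, these facts and (3.6) give

$$l_k\ge0,\qquad u_k\ge-l_k,\qquad 2z_{k+1}\le z_k+l_k+\max(0,u_k-u_{k+1}). \tag{3.7}$$

By (3.5), $\sum_{k\le n}l_k\le Cn$.

If $u_{k+1}\le u_k$, then (3.7) implies $3u_{k+1}\le2z_{k+1}+u_{k+1}\le2z_k+l_k$. Otherwise it implies $2u_{k+1}\le z_k+l_k$. In both cases $u_{k+1}\le\frac23z_k+l_k$. Inserting this into (3.7) for the index $k+1$, we obtain

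$$2z_{k+2}\le z_{k+1}+\tfrac23z_k+l_k+l_{k+1}+l_{k+2}.$$

Summation over $k\le n-2$ gives

$$\sum_{k\le n}z_k\le6(z_1+z_2)+9\sum_{k\le n}l_k\le Cn .$$

Together with (3.5) and $\pi_k\le C\chi_k$, this shows that the geometric mean of the numbers $\zeta_k\chi_k^2$, $k\le n$, is bounded below by a positive constant. The same then holds for their arithmetic mean, and (3.1) completes the proof. □

## 4 Loss of convergence above the threshold

In this section we use update (1.5) with constant parameters $\mu\in(0,1)$, $\gamma\in(0,1]$, $\eta\ge0$ and $\varrho>0$.

**Theorem 4.1.** *Let $N\ge3$, and let $\kappa_0>1$ satisfy*

$$\sqrt{\gamma\eta}\,\nu\,\frac{\kappa_0-1}{\kappa_0+1}>1. \tag{4.1}$$

*Then there are a $C^\infty$ function $f$ satisfying Assumption 2.1 and a point $x_1$ for which the method with $\zeta_1=1$, $A_1=0$ and exact line searches converges to a nonstationary point. All steps satisfy (1.2) for every admissible $\varepsilon_1,\varepsilon_2$.*

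*The points $x_k$, $k\ge2$, lie in an open half-space on which $f$ is a strictly convex quadratic function with condition number at most $\kappa_0$. When started from $x_2,\zeta_2,A_2$, the method therefore fails on this quadratic function.*

It suffices to treat $N=3$. Further variables can be added through the term $\frac12\sum_{i>3}(x^{(i)})^2$ and started at zero, where they remain.

### 4.1 A quadratic model

By (4.1) we can choose $0<\beta\le(\kappa_0-1)/(\kappa_0+1)$ and $0<r<1$ so that

$$\gamma\eta\nu^2\beta^2r^4>1,\qquad \nu\beta\ne1,\qquad \nu\beta r\ne1. \tag{4.2}$$

Let $e_1,e_2,e_3$ be the coordinate vectors, and put

$$J=\begin{pmatrix}0&1&0\\1&0&0\\0&0&r\end{pmatrix},\qquad Q=I-\beta J .$$

The eigenvalues of $Q$ are $1-\beta$, $1-\beta r$ and $1+\beta$, so its condition number is at most $\kappa_0$.

We work in the variables $z=Q^{1/2}x$. The matrix $H$ then becomes $\zeta Q+D$, where $D=Q^{1/2}AQ^{1/2}$. Suppose that in these variables the gradient difference is a nonzero multiple of a unit vector $p$, and that the step is $\Lambda>0$ times the gradient difference. Put

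$$\alpha=p^TDp,\qquad v(p)=p+\nu\Big(p-\frac{Qp}{p^TQp}\Big).$$

Substitution into (1.4) and (1.5) gives $\zeta_+=\varrho\mu\Lambda/p^TQp$ and

$$D_+=\gamma\Big(D-\frac{Dpp^TD}\alpha\Big)+\gamma\eta\alpha\Big(v-\frac{Dp}\alpha\Big)\Big(v-\frac{Dp}\alpha\Big)^T+\varrho(1-\mu)\Lambda\,vv^T. \tag{4.3}$$

For $D=0$ only the last term is present. The sign of $p$ is immaterial, and $(\zeta_+Q+D_+)p=\varrho\Lambda p$. Hence, after an exact line search, the next direction is orthogonal to $p$.

For the function $\frac12x^TQx=\frac12|z|^2$ we have $\Lambda=1$, and the method with exact line searches reads

$$p_k=\pm\frac{(\zeta_kQ+D_k)z_k}{|(\zeta_kQ+D_k)z_k|},\qquad z_{k+1}=z_k-(p_k^Tz_k)p_k. \tag{4.4}$$

We write $n_k=z_k/|z_k|$. If $z_{k+2}\ne0$, then $p_k,p_{k+1},n_{k+2}$ form an orthonormal basis.

For a unit vector $p$ define

$$m(p)=p^TJp,\qquad \theta(p)=e_3^Tp,\qquad \varsigma(p)=|Jp-m(p)p|,\qquad T(p)=\frac{Jp-m(p)p}{\varsigma(p)}.$$

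The map $T$ is the one that Akaike [1] studied for the steepest descent method.

**Lemma 4.1.** *If $|m|+|\theta|\le1/2$, then $\varsigma^2=1-m^2-(1-r^2)\theta^2>0$ and*

$$\theta(T(p))=\frac{r-m}\varsigma\,\theta,\qquad m(T(p))=-m+\frac{(m-r)(1-r^2)}{\varsigma^2}\,\theta^2,$$

$$v(p)=p+h(p)T(p),\qquad h(p)=\frac{\nu\beta\varsigma}{1-\beta m}.$$

**Proof.** We have $J^2=I-(1-r^2)e_3e_3^T$ and $J^3=J-r(1-r^2)e_3e_3^T$. Insert these into $\varsigma^2=p^TJ^2p-m^2$ and $\varsigma^2m(T(p))=p^TJ^3p-2m\,p^TJ^2p+m^3$. The other two formulas follow from $Je_3=re_3$ and $Q=I-\beta J$. □

The next lemma describes a set of states that the method cannot leave. We write $m_k=m(p_k)$ and $\theta_k=\theta(p_k)$.

**Lemma 4.2.** *Let $1/C_0<(1-r^2)/r<C_0$. There is $\epsilon>0$ with the following property. Suppose that at some index $k$ of iteration (4.4) one has $z_{k+1}\ne0$ and $D_k=\lambda_ku_ku_k^T+E_k$, where $|u_k|=1$, $E_k\succeq0$ and*

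(a) $\theta_k\ne0$ *and* $|m_k|+|\theta_k|\le\epsilon$,

(b) $|p_k-u_k|\le\theta_k^2$,

(c) $\|E_k\|+1/\epsilon\le\lambda_k\theta_k^4$,

(d) $|\theta_k|/C_0\le|n_{k+1}^TT(p_k)|\le C_0|\theta_k|$.

*Then the same holds at all later indices, and the iterates converge to a nonzero point.*

**Proof.** The constants in $O(\cdot)$ depend only on $\mu,\gamma,\eta,\varrho,\beta,r,C_0$, and $\epsilon$ is chosen small in terms of them. We omit the index $k$.

(i) *The new matrix.* By (b) and (c),

$$u^Tp=1+O(\theta^4),\qquad \alpha=\lambda(1+O(\theta^4)),\qquad Dp/\alpha=p+O(\theta^2).$$

Lemma 4.1 then gives $v-Dp/\alpha=h(p)T(p)+O(\theta^2)$, where $h(p)=\nu\beta+O(\epsilon)$. Write the middle term of (4.3) as $\lambda_+u_+u_+^T$ and the sum of the other two as $E_+\succeq0$. Then

$$u_+=T(p)+O(\theta^2),\qquad \lambda_+=(\gamma\eta\nu^2\beta^2+O(\epsilon))\lambda. \tag{4.5}$$

Let $\Pi=I-pu^T/u^Tp=I-pp^T+O(\theta^2)$, so that $u^T\Pi=0$. For every vector $d$,

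$$d^T\Big(D-\frac{Dpp^TD}\alpha\Big)d=\min_{t\in\mathcal R}\,(d-tp)^TD(d-tp)\le(\Pi d)^TE(\Pi d).$$

Since $\gamma\le1$, we get $\|E_+\|\le(1+O(\epsilon))\|E\|+O(1)$. Therefore

$$\|E_+\|+1/\epsilon\le(1+O(\epsilon))(\|E\|+1/\epsilon). \tag{4.6}$$

(ii) *The new direction.* Let $n=n_{k+1}$. By (d) and (4.5), $|n^Tu_+|\ge|\theta|/(2C_0)$. Since $\zeta_+=O(1)$, relations (c), (4.5) and (4.6) give $\|\zeta_+Q+E_+\|=O(\lambda_+\theta^4)$. Hence

$$(\zeta_+Q+D_+)n=\lambda_+(n^Tu_+)\big(u_++O(|\theta|^3)\big).$$

With the appropriate sign in (4.4), this means

$$p_+=u_++O(|\theta|^3)=T(p)+O(\theta^2). \tag{4.7}$$

By Lemma 4.1,

$$\theta_+=(r+O(\epsilon))\theta,\qquad |m_+|\le|m|+O(\theta^2). \tag{4.8}$$

As $0<r<1$, relations (4.7) and (4.8) prove (a) and (b) at $k+1$. Property (c) follows from (4.2), (4.5), (4.6) and (4.8), because

$$\frac{\|E_+\|+1/\epsilon}{\lambda_+\theta_+^4}\le\frac{1+O(\epsilon)}{\gamma\eta\nu^2\beta^2r^4}\le1 .$$

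(iii) *The new point.* By (d) and (4.7), $n^Tp_+=O(|\theta|)$. Thus

$$|z_{k+2}-z_{k+1}|=O(|\theta_k|)\,|z_{k+1}|, \tag{4.9}$$

and in particular $z_{k+2}\ne0$. Let $n'=n_{k+2}$. Since $p,p_+,n'$ are orthonormal, $(e_3^Tn')^2=1-\theta^2-\theta_+^2$.

By (4.7), $Jp=mp+\varsigma p_++O(\theta^2)$, so $n'^TJp=O(\theta^2)$. Multiplying the same relation by $n'^TJ$, we obtain

$$-(1-r^2)\,\theta\,e_3^Tn'=n'^TJ^2p=\varsigma\varsigma_+\,n'^TT(p_+)+O(\theta^2).$$

Hence $|n'^TT(p_+)|=\big((1-r^2)/r+O(\epsilon)\big)|\theta_+|$, which is (d) at $k+1$.

By induction, (4.8) and (4.9) hold at all later indices. The numbers $|\theta_k|$ therefore decay geometrically. By (4.9), the iterates form a Cauchy sequence, and their norms are bounded below by a convergent product of positive factors. □

### 4.2 The starting iterations

**Proof of Theorem 4.1.** Put

$$j=\frac{\nu^2\beta^2r^2-1}{\nu^2\beta^2-1}.$$

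By (4.2) and $r<1$, this number is defined and differs from $0$ and $1$. Choose $C_0$ so that both $(1-r^2)/r$ and $r|j-1|/|j|$ lie in $(1/C_0,C_0)$, and fix $\epsilon$ from Lemma 4.2. In the rest of the proof, $O(\cdot)$ refers to a parameter $\theta\downarrow0$.

(i) *The function.* Let

$$p_1=\sqrt{1-\theta^2}\,e_1+\theta e_3,\qquad \ell=p_1^TQ^{-1}p_1>\tfrac12,\qquad \Lambda=\theta^{-5}.$$

Take a smooth nonincreasing function $\varphi_0$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/3,\infty)$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=c_0+(1-c_0)\varphi_0$. Since $1/3<\ell<\Lambda\ell$, we can choose $c_0\in(0,1)$ so that $\varphi'(\Lambda\ell)=\ell$. In the variables $z$, set

$$f=\tfrac12|z|^2-\tfrac12(p_1^Tz)^2+\varphi(p_1^Tz).$$

This function is smooth and satisfies Assumption 2.1. It equals $\frac12|z|^2$ on the half-space $p_1^Tz<1/4$, and its only stationary point is $z=0$.

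(ii) *The first step.* Let $z_2=Q^{-1}p_1-\ell p_1$ and $z_1=z_2+\Lambda\ell p_1$. Then $p_1^Tz_2=0$, and the gradients at $z_1$ and $z_2$ are $Q^{-1}p_1$ and $z_2$. For $H_1=I$ the search direction is $-Q\,Q^{-1}p_1=-p_1$, and the exact line search ends at $z_2$.

Since $\varphi'$ is concave, the decrease of $f$ is $\varphi(\Lambda\ell)\ge\Lambda\ell^2/2=-g_1^Ts_1/2$. So (1.2) holds. The step is $\Lambda$ times the gradient difference $-\ell p_1$, and (4.3) gives

$$D_2=\varrho(1-\mu)\Lambda\,v(p_1)v(p_1)^T .$$

From now on we define the iterates by (4.4). Part (v) shows that they are also the iterates for $f$.

(iii) *The second step.* The matrix $Q$ has distinct eigenvalues, and $p_1$ is orthogonal to none of its eigenvectors $e_1\pm e_2$, $e_3$. Hence $Q^{-1}p_1$, $p_1$ and $Qp_1$ are linearly independent, and $z_2\ne0$. The vector $(\zeta_2Q+D_2)z_2$ lies in $\mathrm{span}\{p_1,Qp_1\}$ and is orthogonal to $p_1$. Thus we may take $p_2=T(p_1)$, and linear independence gives $z_3\ne0$.

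A unit vector of the form $p=e_i+O(\theta)e_3+O(\theta^2)$, $i\in\{1,2\}$, has $m(p)=O(\theta^2)$. By Lemma 4.1 it satisfies $T(p)=Jp+O(\theta^2)$ and $h(p)=\nu\beta+O(\theta^2)$. In particular,

$$p_2=e_2+r\theta e_3+O(\theta^2),\qquad T(p_2)=e_1+r^2\theta e_3+O(\theta^2).$$

The vector $z_3$ is the component of $Q^{-1}p_1$ orthogonal to $p_1$ and $p_2$, and $Q^{-1}e_1\in\mathrm{span}\{e_1,e_2\}$. Therefore $|z_3|=O(\theta)$ and $n_3=\pm e_3+O(\theta)$.

In the second update, $\alpha=\varrho(1-\mu)\Lambda h(p_1)^2$. The first term of (4.3) vanishes because $D_2$ has rank one, and

$$v(p_2)-\frac{D_2p_2}\alpha=h(p_2)T(p_2)-\frac{p_1}{h(p_1)}=\frac{\nu^2\beta^2-1}{\nu\beta}(e_1+j\theta e_3)+O(\theta^2).$$

This step lies on the quadratic, so the factor $\Lambda$ in (4.3) is replaced by $1$. We obtain $D_3=\lambda_3u_3u_3^T+E_3$ with $|u_3|=1$, $E_3\succeq0$ and

$$u_3=e_1+j\theta e_3+O(\theta^2),\qquad 1/\lambda_3=O(\theta^5),\qquad \|E_3\|+\zeta_3=O(1).$$

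(iv) *The third step.* We have $|n_3^Tu_3|=|n_3^T(u_3-p_1)|=|j-1|\theta+O(\theta^2)$. By (4.4), $p_3=u_3+O(\theta^4)$. Consequently

$$\theta_3=j\theta+O(\theta^2),\qquad m_3=O(\theta^2),\qquad T(p_3)=e_2+rj\theta e_3+O(\theta^2).$$

Since $n_3^Tp_3=O(\theta)$, we have $z_4\ne0$. The vector $n_4$ is orthogonal to $p_2$ and $p_3$, so $n_4=\pm e_3+O(\theta)$ and

$$|n_4^TT(p_3)|=|n_4^T(T(p_3)-p_2)|=r|j-1|\theta+O(\theta^2).$$

For small $\theta$, conditions (a)–(d) therefore hold at $k=3$. By Lemma 4.2, the iterates converge to a nonzero point.

(v) *Conclusion.* For small $\theta$ we have $|z_k|\le|z_3|<1/4$ for all $k\ge3$. Together with $p_1^Tz_2=0$, this places all $z_k$, $k\ge2$, in the open half-space where $f=\frac12|z|^2$. By convexity, the steps (4.4) are exact line search steps for $f$. They satisfy $f(x_+)-f(x)=g^Ts/2$ and $g_+^Ts=0$, hence (1.2). □

**Corollary 4.1.** *Let $N\ge3$, and let the parameters be constant as above. Method (1.5) with $\zeta_1=1$, $A_1=0$ satisfies (1.3) for all functions obeying Assumption 2.1, all starting points and all stepsizes obeying (1.2) if and only if (1.7) holds. In that case it converges R-linearly.*

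**Proof.** Sufficiency is Corollary 3.1. If (1.7) fails, then $\sqrt{\gamma\eta}\,\nu>1$. So (4.1) holds for large $\kappa_0$, and Theorem 4.1 applies. □

If arbitrary $\zeta_1>0$ and $A_1\succeq0$ are admitted, the threshold is also determined for each fixed $\kappa$, apart from the case of equality. For $\sqrt{\gamma\eta}\,\nu(\kappa-1)/(\kappa+1)<1$, Theorem 3.1 and (2.2) give linear convergence. For the opposite strict inequality and $N\ge3$, Theorem 4.1 gives failure on a quadratic function.

## 5 Limited-memory methods

The type 2 methods of [6, Section 4.2] keep $A=UU^T$, where $U$ has a fixed number of columns, so $A_+\succeq0$ by construction. Put

$$\bar b=s^TH^{-1}Ay,\qquad \bar c=s^TH^{-1}AH^{-1}s,\qquad \bar\delta=\bar a\bar c-\bar b^2\ge0 .$$

For $\bar\delta>0$ their update [6, (4.24)] can be written as

$$A_+=A_+^B+\frac{\gamma}{\bar a\bar\delta}\big(q_2q_2^T-v_2v_2^T-\hat w\hat w^T\big), \tag{5.1}$$

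where $v_2=\bar aAH^{-1}s-\bar bAy$, $\hat w=\sqrt{\eta\bar\delta}\,\bar aw$, and $q_2$ is a vector parameter.

For $\bar\delta=0$ the shifted DFP update is used if $\bar a>0$. If $\bar a=0<\bar c$, the update is $A_+^B-\gamma AH^{-1}ss^TH^{-1}A/\bar c$. For $\bar a=\bar c=0$, where [6] defines no update, we set $A_+=\gamma A$. The starting iterations use (1.5).

By [6, Theorem 4.2], the representation

$$q_2=\alpha_1\hat w+\alpha_2v_2,\qquad \alpha_1^2+\alpha_2^2\le1, \tag{5.2}$$

holds for the three methods called DVSBC, NSBC and SNSBC in that report. It is used there to compare traces, and it also yields a comparison of matrices.

**Theorem 5.1.** *All updates of a type 2 method satisfying (5.2) are dominated. Under their parameter conditions, Theorem 3.1 and Corollary 3.1 therefore hold for such a method. For $A_1=0$, the bound (3.4) is independent of $N$ and of the number of stored columns.*

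**Proof.** For every vector $d$, (5.2) and the Schwarz inequality give $(d^Tq_2)^2\le(d^T\hat w)^2+(d^Tv_2)^2$. Thus (5.1) implies (2.1). In each of the remaining cases, $A_+^B-A_+$ is zero or a positive semidefinite matrix of rank one. □

In particular, these three methods converge R-linearly under Assumption 2.1 with the settings of the experiments in [6, Section 4.4], namely $\gamma=\varrho=\eta=1$ and $\mu=\min(\max(\mu^\circ,0.2),0.8)$. This choice gives $\mu\le\max(1/2,\xi)$, which is (3.3) with $L'=1$, so no safeguard on $\eta$ is needed.
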